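# Determining anisotropic kernels in linear viscoelasticity: uniqueness, solvability, and sharp stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a space-independent relaxation tensor of a three-dimensional Lipschitz body that starts from rest, is driven by surface tractions, and is observed on the loaded surface during a finite time $(0,T)$. For an explicit class of experiments, $m\le21$ scalar traces determine $m$ passive kernels on $(0,T)$, provided that the shear stiffness is not negligible at high frequencies. This proviso is unnecessary for the bending and extension of a homogeneous isotropic rectangular cantilever ($m=2$), and for a single loading of a homogeneous body with six suitable flat faces ($m=21$). For kernels with a prescribed singular part of leading order $t^{\alpha-1}$, the forward map is a global diffeomorphism followed by a known convolution, and Newton's method with exact data converges from every initial guess. For normalized completely monotone kernels that satisfy the shear condition uniformly, noise of size $\delta$ causes an error of at most $\delta^{\gamma(t)-o(1)}$ at time $t>0$. Here $\gamma(t)=1$ for $t\le T$ and $\gamma(t)=\frac2\pi\arcsin\frac Tt$ for $t>T$, and this exponent is optimal.

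## 1. Introduction

Polymers, composites, and soft tissues dissipate energy through memory, and different modes of deformation usually relax at different rates. An isotropic solid has two relaxation kernels and an anisotropic one has up to 21. They must be inferred from experiments in which a specimen at rest is loaded on its surface and a few displacement averages are recorded for a limited time.

Kaltenbacher, Khristenko, Nikolić, Rajendran, and Wohlmuth [13] fit the two isotropic kernels to the tip displacements of a clamped beam in bending and extension. Their uniqueness argument needs excitation by eigenfunctions and an infinite observation time. Their computations suggest considerably more: the two actual tests suffice, the problem is only mildly ill-posed, and unpenalized fits by sums of exponentials are accurate at mid-range and less so in the tail.

In this work, we prove such statements for every symmetry class. They apply to the *complete experiments* of Section 2.2, which include the tests of [13] and record one scalar trace per kernel.

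- **Uniqueness** (Theorem 4.1). The data on $(0,T)$ determine the kernels on $(0,T)$, for every $T>0$. Passive kernels need not be smooth or monotone. In general we require the shear condition (2.5). For the homogeneous cantilever of [13], and for a single anisotropic loading on flat patches of constant density, passivity alone suffices.
- **Solvability** (Theorem 5.1). For kernels with a prescribed singular part of leading order $t^{\alpha-1}$, we characterize the attainable data. Under the load $t^{\nu-1}$, the inversion loses exactly $\nu+\frac32(1-\alpha)$ derivatives. The misfit has no spurious critical points, and Newton's method with exact data converges globally.
- **Sharp stability** (Theorems 6.1 and 6.2). For completely monotone kernels that obey a normalization and (2.5) uniformly, we find the optimal Hölder exponent inside and beyond the observation window. Neither the order of the singularity nor the number of relaxation modes has to be known.

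Several kernels in three dimensions were identified by Grasselli [5], Janno [9], and Janno and Lorenzi [10]. That line of work converts the observation into a Volterra system under regularity and nondegeneracy conditions on the data. To our knowledge, it does not cover a nonsmooth body at rest that is driven by tractions. Janno and von Wolfersdorf [11] combine eigenfunction expansions with the Laplace transform on $(0,\infty)$, and we borrow the idea of solving in a far right half-plane. For scalar models and parametric families of kernels, see [1, 12, 14, 16]. For space-dependent kernels in scalar equations, the jet at $t=0$ is recovered from infinitely many measurements in [3, 6].

The exponent $\frac2\pi\arcsin\frac Tt$ is due to Brown and Grabovsky [2], who extrapolate a *directly observed* completely monotone function. Our result says that observing it through the viscoelastic wave equation costs nothing in the exponent. The passage from Laplace asymptotics to a finite window follows Simon's local Borg–Marchenko theorem [17], and recovering elastic constants from acoustic tensors is classical [15]. Our main tool is Proposition 3.3: at high frequencies the forward map is monotone, up to a rotation, on complex cones wide enough to contain the moduli of these completely monotone materials.

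Section 2 sets up the problem, and Section 3 analyzes the forward map. Sections 4, 5, and 6 treat uniqueness, solvability, and noisy data. Two appendices contain auxiliary estimates.

## 2. Modeling and problem setup

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with outer normal $n$. Let $\Gamma_D\subset\partial\Omega$ be closed, possibly empty, and put $\Gamma_N=\partial\Omega\setminus\Gamma_D$.

A *tensor* is a self-adjoint linear map on the real symmetric $3\times3$ matrices. Tensors form a space of dimension 21, with product $\langle B,H\rangle=\operatorname{tr}(BH)$, norm $|\cdot|$, and the order of quadratic forms. We fix a subspace $\mathcal S$ of dimension $m$, the symmetry class, and extend the product bilinearly to $\mathcal S_{\mathbb C}=\mathcal S+i\mathcal S$. The projection onto trace-free matrices is denoted by $\mathbb P$. With $\varepsilon(u)=\operatorname{sym}\nabla u$, we set
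$$V=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_D\},\qquad a_B(u,v)=\int_\Omega B\varepsilon(u):\varepsilon(\bar v)\,dx .$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)^3$, and $\|\cdot\|_1$ for the $H^1$ norm. A hat denotes the Laplace transform, and $g_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$.

### 2.1. The viscoelastic model

Given a relaxation tensor $\mathbb G:(0,\infty)\to\mathcal S$, we consider
$$\begin{cases}\rho u_{tt}=\operatorname{div}(\mathbb G*\varepsilon(u))_t&\text{in }\Omega,\\ u=0&\text{on }\Gamma_D,\\ (\mathbb G*\varepsilon(u))_t\,n=\ell(t)h(x)&\text{on }\Gamma_N,\end{cases}\qquad u=0\ \text{ for }t<0. \tag{2.1}$$
The two-kernel law of [13] is the case
$$\mathbb G(t)=\mathbb C+k_\varepsilon(t)\,\mathbb A+k_{\operatorname{tr}\varepsilon}(t)\,I\otimes I. \tag{2.2}$$

**Assumptions on the medium, the load, and the kernels.** The known density $\rho\in L^\infty(\Omega)$ has a positive lower bound and extends continuously to the points of $\Gamma_N$. The known profile $\ell\in L^2(0,T)$, extended by zero, satisfies
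$$\ell(t)\sim c_\ell\,t^{\nu-1}\quad(t\to0),\qquad c_\ell\ne0,\quad\nu\ge1. \tag{2.3}$$
The ramp-and-release load of [13] has $\nu=2$.

We call $\mathbb G$ *admissible* if there are $\sigma\ge1$ and $c>0$ such that $e^{-\sigma t}\mathbb G\in L^1(0,\infty)$ and
$$\operatorname{Re}\big[s(\rho v,v)+a_{\hat{\mathbb G}(s)}(v,v)\big]\ge c\big(\|v\|^2+|s|^{-2}\|v\|_1^2\big),\qquad \operatorname{Re}s\ge\sigma,\ v\in V. \tag{2.4}$$
We call it *passive* if $\mathbb G=\mathbb C+\mathbb K$, where $\mathbb C$ is constant and positive definite, $e^{-\sigma t}\mathbb K\in L^1$, and $\operatorname{Re}\hat{\mathbb K}(s)\ge0$ for $\operatorname{Re}s\ge\sigma$. Passive tensors are admissible by Korn's inequality.

The *shear condition* with constant $\kappa>0$ is
$$\hat{\mathbb G}(s)\ge\kappa\,|\hat{\mathbb G}(s)|\,\mathbb P\qquad\text{for large real }s. \tag{2.5}$$
It allows different singular orders. For example, it holds for $\mathbb C+g_{0.7}\mathbb P+g_{0.9}I\otimes I$, the tensor behind the two-kernel simulation in [13].

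### 2.2. The inverse problem

An *experiment* consists of finitely many real loads $h_j\in L^2(\Gamma_N)^3$ and real sensor weights $\eta_j[H]\in L^2(\Gamma_N)^3$ that depend linearly on $H\in\mathcal S$. If $u_j$ solves (2.1) with $h=h_j$, the data $y(t)\in\mathcal S$ are defined by
$$\langle y(t),H\rangle=\sum_j\int_{\Gamma_N}\eta_j[H]\cdot u_j(t)\,dS .$$
Thus $y$ consists of $m$ scalar traces. We wish to determine $\mathbb G$ from $y|_{(0,T)}$.

The acoustic tensor of $B$ is the symmetric matrix given by $Q_B(n)a=(B\operatorname{sym}(a\otimes n))n$. For unit $n$, we have $Q_{\mathbb P}(n)\ge\frac12$. Whenever $B\in\mathcal S_{\mathbb C}$ and no $Q_B(n)$, $|n|=1$, has an eigenvalue in $(-\infty,0]$, we define $\Phi(B)\in\mathcal S_{\mathbb C}$ by
$$\langle\Phi(B),H\rangle=\sum_j\int_{\Gamma_N}\rho^{-1/2}\,\eta_j[H]\cdot Q_B(n)^{-1/2}h_j\,dS,$$
using the principal square root. The experiment is *complete* if there is a finite positive measure $\omega$ on the unit sphere such that, for all these $B$ and all $H\in\mathcal S\setminus\{0\}$,
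$$\langle\Phi(B),H\rangle=\int\operatorname{tr}\big(Q_H(n)Q_B(n)^{-1/2}\big)\,d\omega(n),\qquad \int|Q_H(n)|^2\,d\omega(n)>0. \tag{2.6}$$
The following three experiments satisfy the identity in (2.6).

**(A) Extension and bending.** Let $\mathcal S=\{2\mu\mathbb P+K\,I\otimes I\}$, so that $Q_B(e_1)=\operatorname{diag}(K+\frac43\mu,\mu,\mu)$. Let $\Gamma\subset\Gamma_N$ be a flat patch with normal $e_1$. Take $h_j=e_j1_\Gamma$ and $\eta_j[H]=j\,Q_H(e_1)e_j1_\Gamma$ for $j=1,2$. The data are equivalent to the two mean tip displacements. This experiment is complete, with $\omega$ a multiple of $\delta_{e_1}$.

**(B) Uniform stress tests.** Let $S_1,\dots,S_6$ be an orthonormal basis of the symmetric matrices, and let $\Gamma\subset\Gamma_N$. Take $h_j=S_jn\,1_\Gamma$ and $\eta_j[H]=(HS_j)n\,1_\Gamma$. For $\Gamma=\partial\Omega$, this amounts to recording mean strains. For every matrix $Z$, we have $\sum_j(HS_j)n\cdot ZS_jn=\operatorname{tr}(Q_H(n)Z)$. Hence $\omega$ is the image of $\rho^{-1/2}dS|_\Gamma$ under $n$.

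**(C) A single loading.** Let $D_{ik}$, $k=1,2,3$, be finitely many disjoint closed balls that avoid $\Gamma_D$. Suppose that $\Omega\cap D_{ik}$ is a half-ball with normal $n_i$ on which $\rho$ is constant. Take $h=e_k$ on $\partial\Omega\cap D_{ik}$. On the concentric disc $\Gamma_{ik}$ of half the radius, take $\eta[H]=\rho^{1/2}|\Gamma_{ik}|^{-1}Q_H(n_i)e_k$. Elsewhere both vanish. Then $\omega=\sum_i\delta_{n_i}$.

Experiments (B) and (C) are complete for every $\mathcal S$, including $m=21$, if no nonzero quadratic form vanishes on $\operatorname{supp}\omega$. Indeed, $Q_H=0$ on $\operatorname{supp}\omega$ then gives $H_{ijkl}=-H_{ilkj}$, which together with $H_{ijkl}=H_{jikl}$ forces $H=0$. The six normals $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$, suffice. The normals of a box do not suffice for $m=21$.

*From now on, the experiment is assumed to be complete.*

### 2.3. Auxiliary results

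We write $x\lesssim x'$ for $x\le Cx'$. The trace-free Korn inequality [4] and the trace inequality [7, Theorem 1.5.1.10] state that, for $v\in H^1(\Omega)^3$ and $0<\tau\le1$,
$$\|v\|_1^2\lesssim\|v\|^2+a_{\mathbb P}(v,v),\qquad \tau\|v\|^2_{L^2(\partial\Omega)}\lesssim\|v\|^2+\tau^2\|\nabla v\|^2. \tag{2.7}$$

We use three facts about the Laplace transform.

- **(L1)** By (2.3), $s^\nu\hat\ell(s)\to c_\ell\Gamma(\nu)$ as $|s|\to\infty$ in each sector $|\arg s|\le\theta<\pi/2$.
- **(L2)** If $f\in L^1(0,a)$ and $\int_0^ae^{-st}f\,dt=O(e^{-as})$ as $s\to+\infty$, then $f=0$ [17, Lemma A.2.1].
- **(L3)** Let $M(s)$ be a bounded holomorphic matrix function on $\operatorname{Re}s>\sigma$. By the Paley–Wiener theorem, it defines a causal operator $M(\partial_t)$ on $L^2(0,T)$ that commutes with scalar convolutions. Its norm with respect to $\|f\|_\sigma=\|e^{-\sigma t}f\|_{L^2(0,T)}$ is at most $\sup\|M(s)\|$.

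## 3. Analysis of the forward map

For $B\in\mathcal S_{\mathbb C}$, let $u_j(B)\in V$ solve
$$(\rho u,v)+a_B(u,v)=\int_{\Gamma_N}h_j\cdot\bar v\,dS\qquad\text{for all }v\in V, \tag{3.1}$$
and define $R(B)$ by $\langle R(B),H\rangle=\sum_j\int_{\Gamma_N}\eta_j[H]\cdot u_j(B)\,dS$. The map $R$ is holomorphic on the open set where the form in (3.1) defines an isomorphism.

**Lemma 3.1.** *Let $\mathbb G$ be admissible. Then (2.1) has a unique Laplace transformable solution among $V$-valued distributions, and*
$$\hat y(s)=s^{-2}\hat\ell(s)\,R(B(s)),\qquad B(s):=\hat{\mathbb G}(s)/s. \tag{3.2}$$
*Moreover, $\|e^{-\sigma t}y\|_{L^2(0,\infty)}\le C\|\ell\|_{L^2}$, where $C$ depends on $\mathbb G$ only through $c$ in (2.4). Admissible tensors that agree on $(0,T)$ have the same data on $(0,T)$.*

*Proof.* The transformed problem gives $\hat u=\hat\ell w/s$, where $s(\rho w,v)+a_{\hat{\mathbb G}}(w,v)=\int_{\Gamma_N} h\cdot\bar v\,dS$. By the Lax–Milgram lemma, $w$ exists, is unique, and is holomorphic in $s$. Put $E=\|w\|^2+|s|^{-2}\|w\|_1^2$. Then (2.4) and (2.7) give
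$$E\lesssim\|w\|_{L^2(\partial\Omega)}\lesssim(|s|E)^{1/2}.$$
Hence $\|\hat u\|_1\lesssim|s|^{1/2}|\hat\ell|$ and $\|\hat u\|_{L^2(\partial\Omega)}\lesssim|\hat\ell|$, which proves the first assertions.

If two tensors agree on $(0,T)$, their transforms differ by $O(e^{-T\operatorname{Re}s})$. By (2.4), so do the transformed solutions, up to a power of $|s|$. The difference of the solutions is therefore supported in $[T,\infty)$. ∎

Since $B(s)\to0$ as $\operatorname{Re}s\to\infty$, we need the behavior of $R$ near the origin. Let $\mathcal U$ be the set of $B\in\mathcal S_{\mathbb C}$ for which there are $|\psi|<\pi/2$ and $c,C>0$ with
$$\operatorname{Re}\big(e^{-i\psi}a_B(v,v)\big)\ge c\|v\|_1^2-C\|v\|^2,\qquad \operatorname{Re}\big(e^{-i\psi}Q_B(n)\big)\ge c$$
for all $v\in V$ and $|n|=1$. This set is open, and the constants are locally uniform. By (2.7), it contains every $B$ with $\operatorname{Re}(e^{-i\psi}B)\ge c\,\mathbb P$ for some such $\psi$ and $c$.

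**Proposition 3.2.** *As $\tau\to0^+$, we have $\tau R(\tau^2B)\to\Phi(B)$ locally uniformly on $\mathcal U$, together with all derivatives in $B$.*

*Proof.* Let $u=u_j(\tau^2B)$. For small $\tau$, the rotated form in (3.1) dominates $\|v\|^2+\tau^2\|\nabla v\|^2$. The trace inequality then gives, locally uniformly in $B$,
$$\|u\|^2+\tau^2\|\nabla u\|^2\lesssim\tau^{-1},\qquad\|\tau u\|_{L^2(\partial\Omega)}\lesssim1. \tag{3.3}$$
By Vitali's theorem, it suffices to show for fixed $B$ that $\tau u\rightharpoonup\rho^{-1/2}Q_B(n)^{-1/2}h_j$ in $L^2(\Gamma_N)$. In view of (3.3), this can be checked locally.

*Boundary layer.* Take a chart away from $\Gamma_D$ in which $\Omega=\{x_3>f(x')\}$, $x'\in O$, with $f$ Lipschitz. Put
$$N=(-\nabla f,1),\qquad U_\tau(x',\xi)=\tau u(x',f(x')+\tau\xi).$$
Then $\tau^2\nabla u=\partial_\xi U_\tau\otimes N+\tau\nabla_{x'}U_\tau$. By (3.3), the functions $U_\tau$, $\partial_\xi U_\tau$, and $\tau\nabla_{x'}U_\tau$ are bounded in $L^2(O\times(0,c/\tau))$.

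Along a subsequence, $U_\tau$ converges weakly in every $L^2(O;H^1(0,L))$ to some $U\in L^2(O;H^1(0,\infty))$. In particular, the traces at $\xi=0$ converge weakly. Also $\tau\nabla_{x'}U_\tau\rightharpoonup0$, because it tends to zero in distributions.

We test (3.1) with $Z(x',(x_3-f(x'))/\tau)$, where $Z\in C_c^\infty(O\times[0,\infty))^3$ is real. In the limit,
$$\int_O\int_0^\infty\big(\rho\,U\cdot Z+|N|^2Q_B(n)\partial_\xi U\cdot\partial_\xi Z\big)\,d\xi\,dx'=\int_O|N|\,h_j\cdot Z(x',0)\,dx',$$
with $\rho$ evaluated on the boundary. After rotation by $e^{-i\psi}$, this problem is coercive on $L^2(O;H^1(0,\infty))$. Its unique solution is $U(x',\xi)=U^0(\xi/|N|)$, where
$$U^0(\xi)=\rho^{-1/2}\exp\big(-\xi\rho^{1/2}Q_B(n)^{-1/2}\big)\,Q_B(n)^{-1/2}h_j. \tag{3.4}$$
Setting $\xi=0$ identifies the weak limit. ∎

For $\kappa>0$ and $|\varphi|<\pi/2$, we introduce the closed convex cone
$$\mathcal K(\kappa,\varphi)=\big\{e^{-3i\varphi/2}(B_1+iB_2):\ B_1,B_2\in\mathcal S,\ \ B_1\ge\kappa|B_1|\mathbb P,\ \ \pm B_2\le\tan\tfrac{|\varphi|}2\,B_1\big\}.$$
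A segment between two nonzero points of this cone avoids the origin.

**Proposition 3.3.** *Let $\kappa>0$ and $0\le\theta<\pi/2$. There are $r,C>0$ such that the following holds for $|\varphi|\le\theta$. The derivative $\Phi'$ is invertible on $\mathcal K(\kappa,\varphi)\setminus\{0\}$. If $B,\tilde B$ lie in this set and $|B|,|\tilde B|\le r$, then*
$$R(B)-R(\tilde B)=A(B,\tilde B)(B-\tilde B),\qquad A(B,\tilde B):=\int_0^1R'\big(\tilde B+\lambda(B-\tilde B)\big)\,d\lambda,$$
*and $\|A(B,\tilde B)^{-1}\|\le C$.*

*Proof.* Let $B=e^{-3i\varphi/2}B_*\ne0$ be in the cone, with $B_*=B_1+iB_2$, and put $q=\tan\frac{|\varphi|}2<1$. Then $\operatorname{Re}(e^{i\varphi}B)\ge(1-q^2)\cos\frac\varphi2\,B_1$, so $B\in\mathcal U$.

*Monotonicity of $\Phi$.* Let $H\in\mathcal S_{\mathbb C}$. From (2.6) and the formula $Q^{-1/2}=\frac2\pi\int_0^\infty(Q+\xi^2)^{-1}d\xi$, we obtain
$$-\langle\Phi'(B_*)H,\bar H\rangle=\frac2\pi\int\!\!\int_0^\infty\operatorname{tr}(Y^*PYP)\,d\xi\,d\omega, \tag{3.5}$$
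where $Y=Q_H(n)$ and $P=(Q_{B_*}(n)+\xi^2)^{-1}$.

The numerical range of $Q_{B_*}+\xi^2$ lies in $\{z\neq0:|\operatorname{Im}z|\le q\operatorname{Re}z\}$, and hence so does that of $P$. Thus $P=P_1+iP_2$ with real symmetric matrices $P_1>0$ and $\pm P_2\le qP_1$. Put $L=P_1^{1/2}YP_1^{1/2}$ and $S=P_1^{-1/2}P_2P_1^{-1/2}$, so that $\|S\|\le q$. The trace of a product of two Hermitian matrices is real. Therefore,
$$\operatorname{Re}\operatorname{tr}(Y^*PYP)=|L|^2-\operatorname{tr}(L^*SLS)\ge(1-q^2)|L|^2 .$$
By the second condition in (2.6), the real part of (3.5) is positive for $H\ne0$.

*Passage to $R$.* The rotation by $e^{-3i\varphi/2}$ keeps the spectrum of $Q_{B_*}$ in $|\arg z|\le2|\varphi|<\pi$. Homogeneity thus gives $\Phi'(B)=e^{9i\varphi/4}\Phi'(B_*)$, which is invertible.

The pairs $(\varphi,B)$ with $|\varphi|\le\theta$, $B\in\mathcal K(\kappa,\varphi)$, and $|B|=1$ form a compact set. Proposition 3.2 with $\tau=|B|^{1/2}$ now yields
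$$-\operatorname{Re}\big(e^{-9i\varphi/4}\langle R'(B)H,\bar H\rangle\big)\ge c\,|B|^{-3/2}|H|^2$$
for all $B\in\mathcal K(\kappa,\varphi)$ with $0<|B|\le r$. Integrating along the segment proves the claim. ∎

For real positive definite $B$, we have $P\ge(|B|+\xi^2)^{-1}$ in (3.5). Hence, with $c>0$ independent of $B$,
$$-\langle\Phi'(B)H,H\rangle\ge c\,|B|^{-3/2}|H|^2,\qquad H\in\mathcal S. \tag{3.6}$$

## 4. Uniqueness on a finite time interval

**Theorem 4.1.** *Let $T>0$, and let $\mathbb G,\tilde{\mathbb G}$ be admissible, with data $y,\tilde y$ in a complete experiment. Assume one of the following.*

- *(a) Both tensors satisfy (2.5).*
- *(b) Both are passive, and the experiment is (A) for a rectangular box of constant density that is clamped on one face, with $\Gamma$ the opposite face.*
- *(c) Both are passive, and the experiment is (C).*

*Then $y=\tilde y$ on $(0,T)$ if and only if $\mathbb G=\tilde{\mathbb G}$ a.e. on $(0,T)$.*

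*Proof.* One direction is contained in Lemma 3.1. For the other, we claim that
$$|B(s)-\tilde B(s)|\lesssim|R(B(s))-R(\tilde B(s))|\qquad\text{for large real }s. \tag{4.1}$$
In case (a), $B(s)$ and $\tilde B(s)$ lie in some $\mathcal K(\kappa,0)$, are nonzero by (2.4), and tend to zero. So Proposition 3.3 applies. In cases (b) and (c), both are bounded below by $c_0s^{-2}\,\mathrm{Id}$ and have norm at most $s^{-1}$. So Lemma A.1 applies with $\tau=s^{-1/2}$.

If $y=\tilde y$ on $(0,T)$, their transforms differ by $O(e^{-Ts})$. Put $D=\mathbb G-\tilde{\mathbb G}$. From (3.2), (4.1), and (L1), we get $|\hat D(s)|\lesssim s^{\nu+3}e^{-Ts}$. Thus $\int_0^ae^{-st}D\,dt=O(e^{-as})$ for every $a<T$, and (L2) gives $D=0$ on $(0,T)$. ∎

Case (b) settles the uniqueness question for the beam experiment of [13].

## 5. Solvability for weakly singular kernels

Fix $\alpha\in(0,1)$ and $\mathbb A\in\mathcal S$ with $\mathbb A\ge c\,\mathbb P$, $c>0$. Let $\mathbb G_0$ have an absolutely convergent Laplace transform with
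$$s^\alpha\hat{\mathbb G}_0(s)\to\mathbb A\quad\text{as }\operatorname{Re}s\to\infty,\text{ uniformly in }\operatorname{Im}s. \tag{5.1}$$
The example after (2.5) has $\alpha=0.7$ and $\mathbb A=\mathbb P$. The tensor $\mathbb G_0$ prescribes the singular part, and the unknown is
$$\mathbb G_p=\mathbb G_0+g_\alpha*p,\qquad p\in X:=L^2(0,T;\mathcal S),$$
with $p$ extended by zero. We impose no sign or size condition on $p$. Let $F(p)\in X$ be the data of $\mathbb G_p$.

**Theorem 5.1.** *Let the experiment be complete and let (5.1) hold. Then every $\mathbb G_p$ is admissible, and the following statements hold.*

*(i) There is a $C^1$ diffeomorphism $\mathcal N$ of $X$ onto $X$ such that*
$$F(p)=F(0)+\ell*g_{(3-\alpha)/2}*\mathcal N(p).$$
*Both $\mathcal N$ and $\mathcal N^{-1}$ are Lipschitz on bounded sets. If $\ell=g_\nu$ on $(0,T)$, then on bounded sets*
$$\|\mathbb G_p-\mathbb G_q\|_{L^2(0,T)}\asymp\big\|\partial_t^{\,\nu+3(1-\alpha)/2}\big(F(p)-F(q)\big)\big\|_{L^2(0,T)}, \tag{5.2}$$
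*with the Riemann–Liouville derivative.*

*(ii) For all $p^\dagger,p_0\in X$, the Newton iteration $F'(p_k)(p_{k+1}-p_k)=F(p^\dagger)-F(p_k)$ is well defined, and $\|p_k-p^\dagger\|_X\le C\,2^{-2^k}$ with $C$ independent of $k$.*

*(iii) For every $y^\delta\in X$, each critical point of $J(p)=\frac12\|F(p)-y^\delta\|_X^2$ satisfies $F(p)=y^\delta$.*

*(iv) For every ball in $X$ and every $c_{\rm tc}>0$, there is a $\sigma$ such that, on this ball,*
$$\|F(p)-F(q)-F'(q)(p-q)\|_\sigma\le c_{\rm tc}\|F(p)-F(q)\|_\sigma .$$

*Proof.* We allow any extension of $p$ with $e^{-\sigma t}p\in L^2(0,\infty)$ for some $\sigma$. Then $\hat p(s)\to0$ uniformly as $\operatorname{Re}s\to\infty$. For the extension by zero,
$$|\hat p(s)|\le(2\operatorname{Re}s)^{-1/2}\|p\|_X. \tag{5.3}$$
Thus $\hat{\mathbb G}_p=s^{-\alpha}(\mathbb A+o(1))$. For large $\operatorname{Re}s$, (2.7) gives
$$\operatorname{Re}a_{\hat{\mathbb G}_p}(v,v)\ge|s|^{-\alpha}\big(c\|v\|_1^2-C\|v\|^2\big),$$
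which implies (2.4).

*Reduction to finite dimensions.* Put $\beta=(1+\alpha)/2<1$ and
$$f_s(P)=s^{-\beta}R\big(\hat{\mathbb G}_0(s)/s+s^{-2\beta}P\big).$$
By (3.2), the data of $\mathbb G_p$ have the transform $\hat\ell(s)s^{\beta-2}f_s(\hat p(s))$.

The tensors $e^{-2i\beta\varphi}\mathbb A$, $|\varphi|\le\pi/2$, form a compact subset of $\mathcal U$, as the choice $\psi=-\beta\varphi$ shows. We apply Proposition 3.2 near this set with $\tau=|s|^{-\beta}$ and $\varphi=\arg s$, and use the homogeneity of $\Phi$. It follows that $f_s(P)\to\Phi(\mathbb A+P)$ as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$ and in $P$ on a complex ball around zero.

By Proposition 3.3, $\Lambda=\Phi'(\mathbb A)$ is invertible. Cauchy's estimates give a constant $C_0$ and, for every $0<\vartheta\le(2\|\Lambda^{-1}\|)^{-1}$, numbers $r,\sigma>0$ such that
$$\|f_s'(P)-\Lambda\|\le\vartheta,\qquad\|f_s''(P)\|\le C_0\qquad\text{for }|P|\le r,\ \operatorname{Re}s\ge\sigma. \tag{5.4}$$

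*Stability.* Let $\mathcal N(p)$ be the restriction to $(0,T)$ of the inverse transform of $f_s(\hat p)-f_s(0)$. This gives the factorization in (i). Increase $\sigma$ so that $|\hat p|,|\hat q|\le r$ for $\operatorname{Re}s\ge\sigma$. Then
$$\mathcal N(p)-\mathcal N(q)=M_{p,q}(\partial_t)(p-q),\qquad M_{p,q}(s)=\int_0^1f_s'\big(\hat q+\lambda(\hat p-\hat q)\big)\,d\lambda, \tag{5.5}$$
where $\|M_{p,q}-\Lambda\|\le\vartheta$ and $\|M_{p,q}^{-1}\|\le2\|\Lambda^{-1}\|$. By causality, $\mathcal N(p)$ does not depend on the extension of $p$.

By (5.3), one $\sigma$ serves a whole bounded subset of $X$. Hence (L3) shows that $\mathcal N$ is bi-Lipschitz on that set. Convolving (5.5) with $g_\alpha$ gives (5.2). The bound on $f_s''$ and (5.3) show that $\mathcal N$ is $C^1$, with the invertible derivative $\mathcal N'(p)=M_{p,p}(\partial_t)$.

*Existence.* Given $z\in X$, increase $\sigma$ so that $\|\Lambda^{-1}\||\hat z(s)|\le r/2$. By (5.4), the map
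$$P\mapsto P-\Lambda^{-1}\big(f_s(P)-f_s(0)-\hat z(s)\big)$$
is a contraction of $\{|P|\le r\}$ with constant $\frac12$. Its fixed point $P(s)$ is holomorphic in $s$, is real for real $s$, and satisfies $|P(s)|\le2\|\Lambda^{-1}\||\hat z(s)|$.

By the Paley–Wiener theorem, $P=\hat p$ with $e^{-\sigma t}p\in L^2(0,\infty)$. Then $\mathcal N(p)=z$, and $\|p\|_X$ is bounded in terms of $\|z\|_X$. This proves (i).

*Newton's method.* By Titchmarsh's convolution theorem, $\mathcal Lz=\ell*g_{(3-\alpha)/2}*z$ is injective on $X$. The iteration is therefore Newton's method for $\mathcal N$, which is well defined.

Choose $\sigma$ so large that $|\hat p_0|,|\hat p^\dagger|\le r/4$ and $C_0\|\Lambda^{-1}\||\hat p_0-\hat p^\dagger|\le\frac12$. For each $s$, apply Newton's method to $f_s(P)=f_s(\hat p^\dagger)$, starting from $P_0=\hat p_0$. By (5.4),
$$|P_{k+1}-\hat p^\dagger|\le C_0\|\Lambda^{-1}\||P_k-\hat p^\dagger|^2 .$$
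So the iterates stay in $\{|P|\le r\}$, and $|P_k-\hat p^\dagger|\le2^{1-2^k}|\hat p_0-\hat p^\dagger|$. Each $P_k$ is thus the transform of an exponentially weighted $L^2$ function. Its restriction to $(0,T)$ is $p_k$, because $\mathcal N$ and $\mathcal N'$ can be computed from any extension. Plancherel's theorem gives (ii).

*Critical points.* The adjoint $\mathcal L^*$ is conjugate to $\mathcal L$ by time reversal. Hence $F'(p)^*=\mathcal N'(p)^*\mathcal L^*$ is injective, which gives (iii).

*Tangential cone condition.* By (5.5),
$$F(p)-F(q)-F'(q)(p-q)=\big((M_{p,q}-M_{q,q})M_{p,q}^{-1}\big)(\partial_t)\,\big(F(p)-F(q)\big).$$
The multiplier has norm at most $4\vartheta\|\Lambda^{-1}\|$, and $\vartheta$ can be taken arbitrarily small. This gives (iv). ∎

**Remark 5.2.** Since $\mathcal N$ is onto, the $m$ traces can be varied independently, and none of them can be omitted in this class. Statement (iv) is the usual hypothesis for the convergence of Landweber's iteration [8], obtained here on arbitrarily large balls. For a ramp load and $\alpha=0.7$, the loss in (5.2) is $2.45$ derivatives. Releasing the load changes only the known factor $\ell$.

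## 6. Estimation of completely monotone kernels from noisy observations

For $\kappa>0$, let $\mathcal M_\kappa$ consist of the tensors
$$\mathbb G(t)=\int_{[0,\infty)}e^{-\lambda t}\,d\mathbb M(\lambda),$$
where the measure $\mathbb M$ takes positive semidefinite values in $\mathcal S$, such that $\kappa\le|\hat{\mathbb G}(1)|\le1/\kappa$ and (2.5) holds for all $s\ge1$. These classes contain fractional kernels, as well as sums of exponentials with arbitrarily many modes. Set
$$\gamma(t)=1\quad(0<t\le T),\qquad\gamma(t)=\frac2\pi\arcsin\frac Tt\quad(t>T).$$

**Theorem 6.1.** *Let the experiment be complete, and let $\kappa>0$, $0<t_0\le t_1$, and $0<\gamma<\gamma(t_1)$. There is a constant $C$ such that, for all $\mathbb G,\tilde{\mathbb G}\in\mathcal M_\kappa$,*
$$\max_{t_0\le t\le t_1}|\mathbb G(t)-\tilde{\mathbb G}(t)|\le C\,\|y-\tilde y\|^{\gamma}_{L^2(0,T)} .$$

*Proof.* Put $D=\mathbb G-\tilde{\mathbb G}$, $z=y-\tilde y$, and $\delta=\|z\|_{L^2(0,T)}$. All constants below are uniform on $\mathcal M_\kappa$.

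*A priori bounds.* The normalization bounds $\int(1+\lambda)^{-1}d\operatorname{tr}\mathbb M$. Hence $D$ is holomorphic in $\operatorname{Re}\zeta>0$, with $|D(\zeta)|\lesssim1+1/\operatorname{Re}\zeta$. In particular, we may assume that $\delta\le1$. Likewise, for every $a\ge1$, the transform $\hat D$ is holomorphic and bounded in $|\arg(s-a)|\le3\pi/4$.

For $\operatorname{Re}s\ge1$, we have
$$\operatorname{Re}\hat{\mathbb G}(s)\ge|s|^{-2}\hat{\mathbb G}(1)\ge\kappa^2|s|^{-2}\mathbb P .$$
So (2.4) holds uniformly with $\sigma=1$, and Lemma 3.1 gives $\|e^{-t}z\|_{L^2(0,\infty)}\lesssim1$.

*Inversion in a sector.* Let $s=|s|e^{i\varphi}$, with $|s|\ge1$ and $|\varphi|<\pi/2$. Then
$$e^{3i\varphi/2}B(s)=\frac1{|s|}\int\frac{e^{i\varphi/2}}{s+\lambda}\,d\mathbb M(\lambda).$$
The argument of the scalar integrand is at most $|\varphi|/2$ in modulus. Its real part lies between $2^{-1/2}$ and $2^{1/2}$ times $(|s|+\lambda)^{-1}$. Therefore $B(s)\in\mathcal K(\kappa/2,\varphi)$ and $0<|B(s)|\lesssim1/|s|$.

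Fix a small $\vartheta>0$ and put $\theta=\pi/2-\vartheta$. By Proposition 3.3, (3.2), and (L1), there is an $a\ge2$ such that, in the sector $|\arg(s-a)|\le\theta$,
$$\hat D=W\hat z,\qquad W(s):=s^3\hat\ell(s)^{-1}A(B(s),\tilde B(s))^{-1},\qquad\|W(s)\|\lesssim|s|^{\nu+3}.$$
The function $W$ is holomorphic there and is real for real $s$. Write $z=z_1+z_2$ with $z_1=z1_{(0,T)}$. In the sector,
$$|\hat z_1(s)|\lesssim\delta,\qquad|\hat z_2(s)|\lesssim e^{-T\operatorname{Re}s}.$$

*Inside the window.* We have no bound for $W$ on vertical lines, so we remove the unobserved part $z_2$ by passing to complex time. Fix $t_*\in(0,T/4)$ and $t\in[t_*,T-t_*]$. Let $\Delta$ be the disc of radius $t_*/4$ around $t$, on which $|\arg\zeta|<\pi/8$. The functions
$$D_+(\zeta)=\int_a^{a+\infty e^{3\pi i/4}}e^{s\zeta}\hat D(s)\,ds,\qquad E(\zeta)=\int_a^{\infty}e^{s\zeta}W(s)\hat z_2(s)\,ds$$
are holomorphic and bounded on $\Delta$. Hankel's inversion formula gives $\pi D(t)=\operatorname{Im}D_+(t)$. Since $E(t)$ is real,
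$$\pi D(t)=\operatorname{Im}(D_+-E)(t). \tag{6.1}$$

Let $\zeta\in\Delta$ with $\operatorname{Im}\zeta\ge2\vartheta T$, so that $\arg\zeta\ge2\vartheta$. Then $\operatorname{Re}(e^{i\psi}\zeta)\le-c$ for $\theta\le\psi\le3\pi/4$, and $\operatorname{Re}(e^{i\psi}(\zeta-T))\le-c$ for $0\le\psi\le\theta$. Both rays can therefore be turned to the direction $\theta$, which gives
$$|(D_+-E)(\zeta)|=\Big|\int_a^{a+\infty e^{i\theta}}e^{s\zeta}W(s)\hat z_1(s)\,ds\Big|\lesssim\delta .$$

We apply the two-constants theorem to $D_+-E$ in $\Delta\cap\{\operatorname{Im}\zeta<2\vartheta T\}$. The harmonic measure of the bounding chord, seen from $t$, does not depend on $t$ and tends to one as $\vartheta\to0$. By (6.1), for every $\gamma'<1$,
$$|D(t)|\le C(t_*,\gamma')\,\delta^{\gamma'},\qquad t_*\le t\le T-t_*. \tag{6.2}$$

*Beyond the window.* Consider the half-plane $\operatorname{Re}\zeta>t_*$, slit along $(t_*,T-t_*]$. The map $\zeta\mapsto\sqrt{(\zeta-t_*)^2-(T-2t_*)^2}$ takes it onto the right half-plane. It shows that the harmonic measure of the slit at a real point $t>T-t_*$ equals
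$$\frac2\pi\arcsin\frac{T-2t_*}{t-t_*}.$$
Since $D$ is bounded in this domain, the two-constants theorem extends (6.2) to such $t$, with the exponent multiplied by this number. Taking $t_*\le t_0$ small and $\gamma'$ close to one completes the proof. ∎

The exponent cannot be improved, even at a fixed fractional tensor.

**Theorem 6.2.** *Let $\mathbb G_0=g_\alpha\mathbb A+\mathbb G_1\in\mathcal M_{2\kappa}$ satisfy (5.1), with $\alpha,\mathbb A$ as in Section 5 and $\mathbb G_1$ completely monotone. Let $y_0$ be its data. For every $t>0$ and $\gamma>\gamma(t)$, there are $\mathbb G^{(k)}\in\mathcal M_\kappa$ with data $y_k\to y_0$ in $L^2(0,T)$ such that*
$$|\mathbb G^{(k)}(t)-\mathbb G_0(t)|\big/\|y_k-y_0\|^\gamma_{L^2(0,T)}\to\infty .$$

*Proof.* Consider $\mathbb G=\mathbb G_0+d\,\mathbb A$, where
$$d(t)=\int_0^\infty e^{-\lambda t}w(\lambda)\,d\lambda,\qquad w\text{ real},\quad|w(\lambda)|\le\frac{c}{1+\lambda}.$$
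The representing density of $g_\alpha$ is $\pi^{-1}\sin(\pi\alpha)\lambda^{-\alpha}$. For a small fixed $c$, the measure of $\mathbb G$ therefore lies between $\frac34$ and $\frac54$ times that of $\mathbb G_0$. Hence $\mathbb G\in\mathcal M_\kappa$.

We also have $|\hat d(s)|\lesssim|s|^{-1}\log(2+|s|)$ for $\operatorname{Re}s\ge1$. So (5.4) applies to $P=s^\alpha\hat d\,\mathbb A$ on a half-plane independent of $d$. There $\hat y-\hat y_0=s^{\alpha+\beta-2}M(s)\hat\ell\hat d\,\mathbb A$ with $M$ holomorphic and uniformly bounded. Since $\alpha+\beta<2$, (L3) gives
$$\|y-y_0\|_{L^2(0,T)}\lesssim\|\ell*d\|_{L^2(0,T)}\lesssim\|d\|_{L^1(0,T)}.$$
For $t\le T$, take $d(\zeta)=\frac{c}{k}(1+\zeta)^{-2}$. For $t>T$, take a small fixed multiple of the functions $d_k$ from Lemma B.1. ∎

**Remark 6.3.** Suppose that the true tensor lies in $\mathcal M_\kappa$. By Theorem 6.1, any sum of exponentials in $\mathcal M_\kappa$ that fits the data to the noise level $\delta$ has error $\delta^{\gamma(t)-o(1)}$ at most. No penalty and no limit on the number of modes are needed. The simulations in [13] run to twice the observation time, where the exponent has dropped from $1$ to $\gamma(2T)=\frac13$.

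**Remark 6.4.** The profile $1*\ell$ also satisfies (2.3), so Theorem 6.1 remains true with $\|1*(y-\tilde y)\|_{L^2(0,T)}$ on the right. Integrated white noise is Brownian motion, which lies in $L^2(0,T)$ almost surely. Fitting the integrated data therefore gives the same rates under white noise of intensity $\delta$.

## A. Appendix: Removing the shear condition

**Lemma A.1.** *Consider the experiment of Theorem 4.1(b) or (c). Let $c_0>0$ and*
$$\mathcal D_\tau=\{B\in\mathcal S:\ B\ge c_0\tau^4\,\mathrm{Id},\ |B|\le\tau^2\}.$$
*For small $\tau$ and $B,\tilde B\in\mathcal D_\tau$, we have $|B-\tilde B|\le C|R(B)-R(\tilde B)|$, with $C$ independent of $\tau$.*

*Proof in case (b).* We may take $\rho=1$ and $\Omega=(0,L)\times\Gamma$, clamped at $x_1=0$. Write $B=2\mu\mathbb P+K\,I\otimes I$ and $M=K+\frac43\mu$. Up to a fixed linear isomorphism, $R=(R_1,R_2)$, where
$$R_j(M,\mu)=\max_{v\in V\text{ real}}\Big(2\int_{\{x_1=L\}}v_j\,dS-\|v\|^2-a_B(v,v)\Big). \tag{A.1}$$
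The set $\mathcal D_\tau$ lies in a region $c_1\tau^4\le\mu\le\frac34M\le C_1\tau^2$, which is convex in $(\log M,\log\mu)$.

We claim that, uniformly on such regions as $\tau\to0$,
$$\sqrt M\,R_1\to|\Gamma|,\qquad\sqrt\mu\,R_2\to|\Gamma|, \tag{A.2}$$
and that the Jacobian of $(\log M,\log\mu)\mapsto(\log R_1,\log R_2)$ tends to $-\frac12I$. The lemma follows from this by integration, since $M,\mu\le1\le R_j$ for small $\tau$.

It suffices to argue along sequences. If $M/\mu$ stays bounded, both claims follow from Proposition 3.2. So let $M/\mu\to\infty$, in which case $K/M\to1$. By (A.1), the functions $R_j(a_1M,a_2\mu)$ are convex in $(a_1,a_2)\in[\frac12,2]^2$. Pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of their gradients at interior points. Hence only (A.2) remains to be proved.

*Lower bounds.* Put $E_\lambda=e^{(x_1-L)/\sqrt\lambda}$. Let $\chi\in C_c^\infty((0,L]\times\Gamma)$ equal $\chi_0(x_2,x_3)$ near $x_1=L$. In (A.1), we use
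$$v=M^{-1/2}\chi E_Me_1\quad(j=1),\qquad v=\big(-\partial_2(\chi E_\mu),\,\partial_1(\chi E_\mu),\,0\big)\quad(j=2).$$
The second field is divergence-free, so its energy does not involve $K$. In each case, both $\|v\|^2$ and $a_B(v,v)$ are asymptotic to $\frac12\lambda^{-1/2}\int\chi_0^2$, with $\lambda=M$ and $\lambda=\mu$, respectively. The lower limits in (A.2) are therefore at least $\int(2\chi_0-\chi_0^2)$, which can be made arbitrarily close to $|\Gamma|$.

*Upper bounds.* The value $R_2$ is at most its value at $K=0$, to which Proposition 3.2 applies.

For $R_1$, let $b=\tau^{3/2}$, $\chi_b=\min\{1,\operatorname{dist}(\cdot,\partial\Gamma)/b\}$, and $p=\chi_bE_K$. Suppose that $\|v\|^2+a_B(v,v)=1$. The divergence theorem gives
$$\int_{\{x_1=L\}}\chi_bv_1\,dS=\int_\Omega(p\operatorname{div}v+\nabla p\cdot v)\,dx\le\big(K^{-1}\|p\|^2+\|\nabla p\|^2\big)^{1/2}\le\Big(\frac{|\Gamma|}{\sqrt K}+\frac{C\sqrt K}b\Big)^{1/2}.$$
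By (2.7), the integral of $(1-\chi_b)v_1$ over $\{x_1=L\}$ is $O(b^{1/2}\mu^{-1/4})$. Taking the supremum over $v$, we find
$$K^{1/4}R_1^{1/2}\le(|\Gamma|+CK/b)^{1/2}+Cb^{1/2}(K/\mu)^{1/4}=|\Gamma|^{1/2}+O(\tau^{1/4}).$$
This proves (A.2). ∎

*Proof in case (c).* We use an Agmon estimate. Let $B\in\mathcal D_\tau$, and let $B'\in\mathcal S_{\mathbb C}$ satisfy $|B'-B|\le c_0\tau^4/4$.

On each half-ball, the profile (3.4) for $B'$, with $\xi$ the depth, satisfies the differential equation and the traction condition exactly. By coercivity, its $H^1(0,\infty)$ norm is bounded by a power of $1/\tau$. Multiply it by a cutoff that is supported in $D_{ik}$ and equals one on the concentric ball $\frac34D_{ik}$. Sum over $i,k$ and subtract the result from $u(B')$. The error $w$ satisfies
$$(\rho w,v)+a_{B'}(w,v)=\mathcal F(v),$$
where $\|\mathcal F\|_{V^*}$ is bounded by a power of $1/\tau$. Moreover, $\mathcal F(v)=0$ if $v$ is supported in $\bigcup\frac34D_{ik}$.

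Let $\psi\ge0$ be smooth, supported in $\bigcup\frac34D_{ik}$, and equal to a positive constant on $\bigcup\frac12D_{ik}$, with $|\nabla\psi|^2\le\frac14\inf\rho$. Put $v=e^{\psi/\tau}w$ and $\Xi=\tau^{-1}\operatorname{sym}(v\otimes\nabla\psi)$. Testing with $e^{\psi/\tau}v$ gives
$$(\rho v,v)+\int_\Omega B'(\varepsilon(v)-\Xi):\overline{(\varepsilon(v)+\Xi)}\,dx=\mathcal F(e^{\psi/\tau}v)=\mathcal F(v).$$
For the real tensor $B$, the real part of the integrand is at least $c_0\tau^4|\varepsilon(v)|^2-|\nabla\psi|^2|v|^2$. Replacing $B$ by $B'$ changes it by at most $\frac14c_0\tau^4(|\varepsilon(v)|^2+|\Xi|^2)$. By Korn's inequality, $\tau^4\|v\|_1\lesssim\|\mathcal F\|_{V^*}$.

Thus $w$ is exponentially small on the sensors, and $R(B')-\Phi(B')=O(e^{-c/\tau})$. Cauchy's estimate gives $R'-\Phi'\to0$ uniformly on $\mathcal D_\tau$. By (3.6), we then have $-\langle R'(B)H,H\rangle\ge|H|^2$ on this convex set for small $\tau$. Integration along segments finishes the proof. ∎

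## B. Appendix: An auxiliary Blaschke product

The following construction uses the exponentially clustered nodes familiar from the rational approximations of Zolotarev and Newman.

**Lemma B.1.** *There are functions $d_k(\zeta)=\int_0^\infty e^{-\lambda\zeta}w_k(\lambda)\,d\lambda$, with $w_k$ real and $|w_k(\lambda)|\le C/(1+\lambda)$, such that, as $k\to\infty$ and for each $t>T$,*
$$\|d_k\|_{L^1(0,T)}\le e^{-(\pi^2/2-o(1))k},\qquad d_k(t)\ge e^{-(\pi\arcsin(T/t)+o(1))k}.$$

*Proof.* Put $x_j=(j-\frac12)/k$ and $\zeta_j=T/\cosh x_j$, and define
$$b_k(\zeta)=\prod_{j=1}^{k^3}\frac{\zeta-\zeta_j}{\zeta+\zeta_j},\qquad d_k(\zeta)=\frac{b_k(\zeta)}{k^3(1+\zeta)^2}.$$
On the imaginary axis, $|b_k|=1$ and $\int|b_k'|=2\pi k^3$. Hence $d_k$ and $d_k'$ are bounded in $L^1(i\mathbb R)$. Fourier inversion gives the bound on $w_k$.

Let $f(x)=\log\coth(|x|/2)$, so that $\int_0^\infty f=\pi^2/4$. For $\zeta=T/\cosh x$,
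$$-\log|b_k(\zeta)|=\sum_j\big(f(x_j-x)+f(x_j+x)\big).$$
The points $\pm x_j$ form a progression of step $1/k$, and $f$ decreases in $|x|$. For $0\le x\le k^2/2$ and large $k$, the sum is therefore at least
$$2k\int_{1/k}^{k^2/4}f=(\pi^2/2-o(1))k .$$
The remaining part of $(0,T)$ has length at most $2Te^{-k^2/2}$, and $|b_k|\le1$ there. This proves the first estimate.

For $q=T/t<1$, comparison with an integral gives
$$-\log b_k(t)=\sum_j\log\frac{\cosh x_j+q}{\cosh x_j-q}\le O(1)+k\int_0^\infty\log\frac{\cosh x+q}{\cosh x-q}\,dx .$$
The integral vanishes at $q=0$, and its derivative in $q$ is $\pi/\sqrt{1-q^2}$. It thus equals $\pi\arcsin q$, which proves the second estimate. ∎
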